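# VECTORS ON REQUEST: DECENTRALIZED LEARNING OVER TIME-VARYING NETWORKS WITH VECTOR TRAFFIC INDEPENDENT OF THE SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gossip methods pay for poor connectivity twice, in rounds and in transmitted vectors. A spanning tree removes the second cost on a fixed graph, but it cannot be maintained when links change unpredictably. We remove this cost on every time-varying network, directed or not, whose weights mix within $\tau$ rounds, provided a receiver can answer an offer with one request bit. Traffic is measured in expectation and averaged over nodes. COPY-MERGE computes an exact average in $O(\tau\log n)$ expected rounds with $O(\log n)$ vector transfers per node. It tolerates an adaptive schedule and uses $O(n)$ control words per node and round. For oblivious schedules, WALK-MERGE computes an accurate average with $O(1)$ control words per node and round, at the price of further logarithmic factors. With spectral gap $\rho$ in every round, smooth non-convex stochastic optimization in dimension $d$ then needs $\tilde O((d+1/\rho)L\Delta/\varepsilon^2)$ transmitted numbers per node, instead of $\tilde O(dL\Delta/(\rho\varepsilon^2))$. The number of rounds matches that of optimal uncompressed gossip up to logarithms. In contrast, protocols whose messages do not depend on the receiver need $\tilde\Omega(d\tau)$ bits per node on some $\tau$-mixing network.

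## 1 INTRODUCTION

In decentralized learning, $n$ nodes train a model of dimension $d$ by talking to their neighbors. A gossip method on a network with spectral gap $\rho$ spends about $1/\rho$ rounds on one global average, and every node sends a vector in each round.

Compression shortens these messages, but the known guarantees lose the saving in extra rounds. Anonymous (2027) recently improved the network dependence of compressed gradient tracking through discounted error feedback. The transient term of their method, A-DEFEAT-GT, is $1/((1-\beta)^2\rho T)$, where $1-\beta$ is the fraction of coordinates kept by top-$k$. They point out that compression and poor connectivity reinforce each other in this bound. They leave open whether this is unavoidable, and they leave directed and time-varying networks untreated.

On a fixed undirected graph, the dependence of total traffic on $\rho$ has a simple remedy, which is to add the vectors along a spanning tree. On a changing graph, a node does not know where its current neighbor will be in the next round. Chebyshev acceleration also fails there (Kovalev et al., 2021). This leads to the following question.

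*On an unpredictably changing network, can the number of transmitted vectors be made independent of the spectral gap, with essentially no extra rounds?*

We show that it can. Gossip sends so much because its vectors change in every round. Our algorithms keep vectors fixed for long periods, store copies, and let only scalars follow the gossip weights. A vector crosses a link only if the receiver lacks it. The cost of a vector is then the number of distinct nodes that it reaches, and reaching many nodes also creates opportunities to merge it with other vectors.

Our contributions are listed below. The upper bounds assume weights that mix within $\tau$ rounds and a one-bit request channel. Traffic is in expectation and averaged over nodes.

- COPY-MERGE gives every node the exact average in $O(\tau\log n)$ expected rounds with $O(\log n)$ vector transfers per node. The schedule may adapt to the past. Control traffic is $O(n)$ words per node and round.
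- WALK-MERGE reduces the control traffic to $O(1)$ words per node and round on oblivious schedules. It approximates the average in $\tilde O(\tau)$ rounds with $\tilde O(1)$ vector transfers per node.
- Either algorithm solves smooth non-convex stochastic problems with $\tilde O(L\Delta/\varepsilon^2)$ vector transfers per node, without bounded gradient divergence. Up to logarithms, this is the traffic of minibatch SGD with a server.
- Compression alone cannot give this guarantee. If messages do not depend on who receives them, some $\tau$-mixing network forces $\tilde\Omega(d\tau)$ bits per node.

## 2 RELATED WORKS

Compressed gossip on a fixed graph includes CHOCO (Koloskova et al., 2019), MoTEF (Islamov et al., 2024), CED-EF (Alghunaim & Yuan, 2026), and A-DEFEAT-GT. These methods send the same compressed message to all neighbors. Methods that route their messages can be much cheaper. Examples are spanning-tree aggregation (Scaman et al., 2017), path averaging on geometric graphs (Bénézit et al., 2010), and the bandwidth-aware methods of Tyurin (2026). All of them use a fixed topology.

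For time-varying networks, push-sum (Kempe et al., 2003; Nedić & Olshevsky, 2015) handles directed links. Kovalev et al. (2021) determined the round complexity of strongly convex problems. In the non-convex case, Huang & Yuan (2022) proved the lower bound $\Omega(\sigma\sqrt{L\Delta/(nT)}+L\Delta/(\rho T))$ for zero-respecting gossip methods when $\rho\ge 1/n$. Their method MC-DSGT matches it up to logarithms. These algorithms send vectors in every gossip round.

In distributed computing, Ahmadi et al. (2018) studied the message complexity of disseminating tokens in dynamic networks, where tokens are never combined. Cornejo et al. (2012) and Bramas et al. (2016) obtained negative results for online aggregation in models where data cannot be duplicated. Duplication is central to our approach. We know of no earlier averaging method for general time-varying networks that runs in nearly the mixing time with polylogarithmically many vectors per node.

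Several ingredients are borrowed. Offering data before sending it goes back at least to Heinzelman et al. (1999), and aggregation by coalescing walks to Savas et al. (2006). The credit in COPY-MERGE is a randomized relative of the divisible sandpile (Levine & Peres, 2009). The sinks in WALK-MERGE resemble the sampled landmarks of Thorup & Zwick (2005).

## 3 PROBLEM FORMULATION AND ASSUMPTIONS

The learning problem is

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2, \tag{1}$$

where node $i$ has access to $f_i$. In the *averaging problem*, node $i$ holds $x_i\in\mathbb R^d$ and every node must estimate $\bar x:=n^{-1}\sum_i x_i$.

Round $t$ has a nonnegative matrix $W_t$ whose rows sum to one. There is a link from $u$ to $v$ when $W_t(u,v)>0$. Node $u$ learns its own row at the start of the round and knows nothing about future matrices. A round has three steps.

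1. Nodes send control messages over their outgoing links.
2. A receiver may answer each offered vector with a request bit.
3. The requested vectors are transferred. They can be forwarded from the next round on.

Each vector on each link counts as one *transfer*. A *word* is a real number or an integer of logarithmic length. A control message sent identically to all out-neighbors is counted once. Our control messages never encode the input vectors. Costs *per node* are network totals divided by $n$.

A *window* is a block of $\tau$ consecutive rounds. Its matrix is $P=W_tW_{t+1}\cdots W_{t+\tau-1}$.

**Assumption 3.1 (Mixing).** The matrix of every window has positive entries, and any two of its rows are within total variation distance $1/(100n)$. The nodes know $n$ and $\tau$.

Suppose each $W_t$ is doubly stochastic and $\|W_t-\mathbf 1\mathbf 1^\top/n\|_2\le1-\rho$. Then all entries of $P$ are within $e^{-\rho\tau}$ of $1/n$, so Assumption 3.1 holds with

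$$\tau=\lceil\rho^{-1}\ln(100n^2)\rceil. \tag{2}$$

The assumption also allows disconnected rounds and the unbalanced weights of push-sum. A schedule $(W_t)$ is *oblivious* if it is fixed in advance. It is *adaptive* if $W_t$ may depend on everything that happened before round $t$.

**Assumption 3.2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$ at the common initial point $x^0$. We write $\zeta^2>0$ for an upper bound on $n^{-1}\sum_i\|\nabla f_i(x^0)\|^2$.

**Assumption 3.3 (Stochastic gradients).** In each round, a node can draw one independent unbiased stochastic gradient with variance at most $\sigma^2$.

## 4 PROPOSED ALGORITHMS AND CONVERGENCE ANALYSIS

### 4.1 Broadcast on request

Both algorithms end by broadcasting one vector. For one window, each informed node offers it to all out-neighbors, and each uninformed node accepts one offer if it receives any. Since $P$ is positive, all nodes are informed after exactly $n-1$ transfers. Positivity also lets all nodes share their control information within one window.

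### 4.2 COPY-MERGE

The algorithm maintains *items*, which are vectors that add up to $\sum_i x_i$. Each item $j$ has an owner $o_j$, and all nodes know the list of owners. A node that stores a copy of an item is one of its *holders*.

**Algorithm 1: COPY-MERGE**

1. Initially node $i$ owns the item $x_i$.
2. While there are $a\ge2$ items, run the following *phase*.
   1. Make each owner the only holder of its item, and give it $s:=624n/a$ units of *credit* for that item. All other credit is zero.
   2. In each round of one window, do the following.
      - **Cancel.** While a node has positive credit for two items, it subtracts the smaller amount from both.
      - **Offer.** A node $u$ with credit $c$ for item $j$ passes $cW_t(u,v)$ to each node $v$ and offers item $j$.
      - **Request.** Suppose a non-holder of $j$ receives total credit $c>0$ for $j$. It spends $p:=\min\{1,c\}$ of this credit. With probability $p$, it requests $j$ from one sender and becomes a holder.
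   3. In a second window, share the holder sets $H_j$ with all nodes.
   4. All nodes compute the same maximal matching among pairs $\{j,k\}$ with $H_j\cap H_k\ne\emptyset$. Each matched pair is replaced by its sum, owned by the common holder of smallest index.
3. Broadcast the last item. Every node divides it by $n$.

A non-holder retains credit only if $c>1$, in which case it surely becomes a holder. Thus credit always lies at holders, and every offer can be honored. After cancellation a node offers at most one item, so a link carries at most one vector per round.

### 4.3 WALK-MERGE as a variant with short control messages

The matching in Algorithm 1 requires global bookkeeping. WALK-MERGE avoids it by averaging at randomly chosen nodes.

Let $H:=\lceil\log_2 n\rceil$. There are $n$ red and $n$ blue *particles*, each carrying a value in $\mathbb R^d$. A *packet* of level $\ell\in\{0,\dots,H\}$ contains at most $2^\ell$ particles with the same color, value, and location. It is *complete* if it contains exactly $2^\ell$. To *repack* a set at level $\ell$ means to divide it, in order of particle index, into complete packets and at most one incomplete packet.

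**Algorithm 2: WALK-MERGE**, with accuracy $\theta\in(0,1)$

1. Node $i$ creates one red and one blue particle of value $x_i$.
2. Run $\lceil600H^3\ln(2n/\theta)\rceil$ *epochs*. In each epoch, use a shared seed to draw $R$ uniformly from $\{1,\dots,100H\}$. Run a first stage of $R$ windows and a second stage of $2H+1$ windows. At the start of each stage, every particle becomes its own level-0 packet.
3. Each window proceeds as follows.
   1. For each $\ell<H$, every node independently becomes an *$\ell$-sink* with probability $2^{-\ell}$. There are no $H$-sinks.
   2. Packets follow independent random walks with transition matrices $W_t$. A node entered by a packet requests and stores its value, unless it has that value already.
   3. A level-$\ell$ packet *stops* for the rest of the window as soon as it is at an $\ell$-sink, possibly its starting node. A packet that never stops *passes*.
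   4. At the end of the window, each $\ell$-sink replaces the values of its stopped level-$\ell$ particles, of both colors, by their mean. It repacks each color at level $\ell+1$.
   5. A passing level-$\ell$ packet is unchanged in the first stage. In the second stage it is repacked at level $\ell-1$.
4. Broadcast the value $\hat x$ of the first red particle.

Every node is a 0-sink, so levels stay in $\{0,\dots,H\}$. Particle indices are needed only in the analysis. A packet header contains the color, level, particle count, the name of the value, and a flag for the first red particle. A value is named by the node, level, and window that created it. Hence a header has $O(1)$ words.

### 4.4 Convergence analysis

**Theorem 4.1 (Exact averaging).** *Under Assumption 3.1, for any adaptive schedule, COPY-MERGE delivers $\bar x$ to every node. In expectation, it uses $O(\tau\log n)$ rounds, $O(\log n)$ transfers per node, and $O(n\tau\log n)$ control words per node. No link carries more than one vector in a round.*

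**Theorem 4.2 (Averaging with short control messages).** *Under Assumption 3.1, for any oblivious schedule, WALK-MERGE delivers the same vector $\hat x$ to every node, and*

$$\mathbb E\|\hat x-\bar x\|^2\le\frac\theta n\sum_i\|x_i-\bar x\|^2. \tag{3}$$

*It uses $O(\tau\log^4n\,\log(n/\theta))$ rounds, $O(\log^5n\,\log(n/\theta))$ expected transfers per node, and $O(1)$ control words per node and round.*

All hidden constants are numerical. The round and transfer counts are optimal up to the logarithmic factors. Indeed, a schedule may have no links for $\tau-1$ rounds, and each node must receive at least one vector.

**Main proof idea.** In COPY-MERGE, mixing leaves three possibilities for the credit of an item. It buys many copies, it cancels against other items, or it remains on a set that carries most of the mass of every row of $P$. Each possibility forces holder sets to intersect, so a phase removes a constant fraction of the items for $O(n)$ transfers.

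In WALK-MERGE, a level-$\ell$ packet reaches about $2^\ell$ new nodes before it stops, however many steps it takes. Its cost therefore matches its capacity. In the second stage, every particle passes some window and stops in the next. Passing erases the influence of its starting point, so the averaging that follows mixes particles from the whole network. Appendices A and B give the proofs.

**Theorem 4.3 (Non-convex learning).** *Let Assumptions 3.1–3.3 hold, and let $0<\varepsilon^2\le L\Delta$. Set*

$$K:=\Big\lceil\frac{12L\Delta}{\varepsilon^2}\Big\rceil,\quad B:=\max\Big\{1,\Big\lceil\frac{12\sigma^2}{n\varepsilon^2}\Big\rceil\Big\},\quad \theta:=\min\Big\{\frac1n,\frac1{2K^2},\frac{\varepsilon^2}{12\zeta^2}\Big\}.$$

*At iteration $k$, each node averages $B$ stochastic gradients at $x^k$. The nodes combine these into $g^k$ with COPY-MERGE, or with WALK-MERGE if the schedule is oblivious. They then set $x^{k+1}=x^k-g^k/(2L)$. The iterates satisfy $K^{-1}\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon^2$, and the expected costs are*

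$$\tilde O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{\tau L\Delta}{\varepsilon^2}\Big)\ \text{rounds},\qquad \tilde O\Big(\frac{L\Delta}{\varepsilon^2}\Big)\ \text{transfers per node}. \tag{4}$$

*Here $\tilde O$ hides one factor $\log n$ for COPY-MERGE, and the logarithms of Theorem 4.2 for WALK-MERGE.*

**Improved dependence on the spectral gap.** By (2), the round count in (4) matches the bounds of Huang & Yuan (2022) up to logarithms. Yet WALK-MERGE sends only $O(1+\rho d)$ numbers per node in an average round. In total traffic, this equals keeping a fraction $\rho$ of the coordinates when $d\ge1/\rho$. Table 1 compares the guarantees.

*Table 1. Upper bounds for $\sigma=0$ and gap $\rho$ in every round, with $K\asymp L\Delta/\varepsilon^2$. Logarithms and initialization terms are omitted. The last two rows use request bits and include all control traffic.*

| Method | Network | Rounds | Numbers sent per node |
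|---|---|---|---|
| MoTEF, top-$k$ | fixed | $K/((1-\beta)\rho^3)$ | $dK/\rho^3$ |
| A-DEFEAT-GT, top-$k$ | fixed | $K/((1-\beta)^2\rho)$ | $dK/((1-\beta)\rho)$ |
| MC-DSGT | time-varying | $K/\rho$ | $dK/\rho$ |
| COPY-MERGE | time-varying, adaptive | $K/\rho$ | $(d+n/\rho)K$ |
| WALK-MERGE | time-varying, oblivious | $K/\rho$ | $(d+1/\rho)K$ |

**Compression alone is not enough.** Call a protocol *blind* if, in each round, each node sends one string from a fixed prefix-free binary code to all its out-neighbors. The string may depend on the node's input, its past, random coins, and the values of its current weights. It may not depend on who the current neighbors are. Each string is counted once. This class covers gossip with any finite-precision compressor and any error-feedback rule.

**Theorem 4.4 (Lower bound for blind protocols).** *There are constants $c,C>0$ with the following property. Let $4\mid n$, $d\ge2$, and $T\ge\tau\ge C\ln(nT)$. Suppose a blind $T$-round protocol has outputs satisfying*

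$$\sum_i\mathbb E\|\hat x_i-\bar x\|^2\le\frac1{100}\sum_i\|x_i-\bar x\|^2$$

*for all inputs in $\{-1,0,1\}^d$ and all oblivious symmetric schedules obeying Assumption 3.1. Then, for some such input and schedule, it sends at least $c\,d\tau/\ln(nT)$ bits per node in expectation.*

On these inputs, the vectors sent by COPY-MERGE are integer partial sums. They take $O(d\log^2n)$ expected bits per node for every $\tau$.

## 5 CONCLUSION

When receivers can request vectors, slow mixing costs time and control traffic but no additional vectors. This holds on directed and unpredictably changing networks. COPY-MERGE computes sums exactly, so it can also run any server-based method built from sums and broadcasts. It remains open whether $O(1)$ transfers per node suffice in $\tilde O(\tau)$ rounds, and whether short control messages suffice against adaptive schedules.

## A PROOF OF THEOREM 4.1

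Merging preserves the sum of the items, so the output is exact. To bound the cost, condition on the history before a phase with $a\ge2$ items. For item $j$, let $Z_j$ be the credit spent, $A_j$ the credit canceled, and $X_j=|H_j|-1$ the number of transfers.

**Step 1. Transfers track spent credit.** List the spending events of item $j$ in time order. The amount $p$ spent at an event is determined before its coin is tossed, even for an adaptive schedule. The event produces a transfer with probability $p$. Therefore $X_j-Z_j$ is a sum of martingale differences with conditional variances $p(1-p)$. Since $Z_j\le s$,

$$\mathbb EX_j=\mathbb EZ_j\le s,\qquad \mathbb E(X_j-Z_j)^2\le s. \tag{5}$$

In particular, a phase uses at most $as=624n$ transfers in expectation.

**Step 2. Remaining credit.** Let $P$ be the realized matrix of the first window. Without spending or cancellation, the final credit vector of item $j$ would be $sP(o_j,\cdot)$. Both operations only remove credit, so the actual vector is no larger in any entry. It is also supported on $H_j$. Hence, on every sample path,

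$$s-Z_j-A_j\le sP(o_j,H_j). \tag{6}$$

**Step 3. Counting unmatched items.** Let $U$ be the number of unmatched items. Their holder sets are pairwise disjoint because the matching is maximal. Each of them lies in at least one of four classes.

1. *$Z_j+A_j<s/3$.* By (6), $P(o_j,H_j)>2/3$. Assumption 3.1 then gives $P(1,H_j)>1/2$. By disjointness, there is at most one such item.
2. *$A_j\ge s/6$.* Two items that cancel share a holder, so an unmatched item cancels only against matched items. These have total credit $s(a-U)$. The class has at most $6(a-U)$ members.
3. *$X_j\ge s/12$.* By disjointness, there are at most $12n/s=12a/624$ such items.
4. *$Z_j-X_j>s/12$.* By (5), Chebyshev's inequality, and $s\ge624$, the expected number is at most $144a/624$.

Adding the four bounds gives $\mathbb EU\le1+6\,\mathbb E(a-U)+a/4$. Since $a\ge2$,

$$7\,\mathbb E(a-U)\ge\frac{3a}4-1\ge\frac{a-1}2.$$

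The next phase has $a'=a-(a-U)/2$ items, so $\mathbb E(a'-1)\le\frac{27}{28}(a-1)$.

**Step 4. Total cost.** More than one item remains after $k$ phases with probability at most $n(27/28)^k$. The expected number of phases is therefore $O(\log n)$. Each phase takes $2\tau$ rounds and, given its past, $O(n)$ expected transfers.

In one round, a node's offers take $O(n)$ words. The list of all item–holder pairs has expected length at most $a+624n$. Thus a phase uses $O(n\tau)$ expected control words per node. The final broadcast adds $\tau$ rounds and $n-1$ transfers. ∎

## B PROOF OF THEOREM 4.2

An epoch has at most $103H$ windows, and there are never more than $2n$ packets. This gives the bounds on rounds and control words. The remaining claims follow from two lemmas.

### B.1 Transfers

**Lemma B.1.** *An epoch uses $O(nH^2)$ transfers in expectation.*

*Proof.* Follow a level-$\ell$ packet from its creation until it is repacked or its stage ends. It causes a transfer only on entering a node that it has not visited before.

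Suppose $\ell<H$. Condition on the history up to the packet's creation and on its own history since then. Because the schedule is oblivious, a newly entered node is an $\ell$-sink in the current window with probability $2^{-\ell}$. The number of new nodes is thus dominated by a geometric variable of mean $2^\ell$. For $\ell=H$, it is at most $n\le2^H$. It suffices to charge $2^\ell$ to each packet at its creation.

The complete packets created at one time have total charge at most $2n$. An $\ell$-sink creates at most two incomplete packets, each of level $\ell+1$. When a packet passes in the second stage, a complete parent has only complete children, and an incomplete parent has at most one incomplete child. So an incomplete packet made at an $\ell$-sink, together with its chain of incomplete descendants by passing, has charge at most $2^{\ell+2}$.

The expected charge attributed to the sinks of one window is therefore at most

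$$\sum_{\ell<H}n2^{-\ell}\cdot2\cdot2^{\ell+2}=8nH.$$

Summing over $O(H)$ windows proves the lemma. ∎

### B.2 Contraction

Let $y_k$ be the value of particle $k$ at the start of an epoch. Averaging preserves $\sum_ky_k=2n\bar x$. Define $\Phi:=\sum_k\|y_k-\bar x\|^2$, and let $\Phi'$ be the same quantity at the end of the epoch.

**Lemma B.2.** *Given the history before the epoch, $\mathbb E\Phi'\le(1-1/(600H^3))\Phi$.*

*Proof.* All probabilities are conditional on that history. Let $\mathcal S$ consist of $R$ and all sink marks of the epoch. Given $\mathcal S$, two facts hold.

- The red and blue motions are independent, since values never affect motion and each color is repacked separately.
- The position and level of any one particle form a Markov chain. Its transition rule is the same for all particles.

**Step 1. The first stage erases initial positions.** Let $\lambda_k$ be the law, given $\mathcal S$, of particle $k$'s position at the end of the first stage. Let $e_k$ be the probability, given $\mathcal S$, that it stops in window $R$.

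If the first stage ran for all $100H$ windows, a particle would stop at most $H$ times, because its level never decreases. Since $R$ is uniform and independent of this run, $\mathbb Ee_k\le1/100$.

Unless the particle stops in window $R$, it ends where the unstopped walk would end. The law of the unstopped walk is a mixture of rows of that window's matrix. Assumption 3.1 therefore gives, for all particles $i$ and $j$,

$$\mathbb E\,\mathrm{TV}(\lambda_i,\lambda_j)\le\mathbb Ee_i+\mathbb Ee_j+0.01\le0.03. \tag{7}$$

**Step 2. Every particle has a landing site.** In the second stage, a stop raises the level and a pass lowers it. A particle starts at level 0, always stops at level 0, and always passes at level $H$. It thus stops at most $H$ times, then passes between 1 and $H$ times, and then stops again. Call this first stop after a pass its *landing*.

The *site* of a landing is $s=(t,\ell,v)$. Here $t\in\{2,\dots,2H+1\}$ is the window within the stage, $\ell<H$ is the level, and $v$ is an $\ell$-sink of that window. Let $q_k(s)$ be the probability, given $\mathcal S$, that particle $k$ lands at $s$.

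All levels are reset between the stages, so $q_k$ is the image of $\lambda_k$ under a Markov kernel that does not depend on $k$. By (7), the overlap $O_{ij}:=\sum_s\min\{q_i(s),q_j(s)\}$ satisfies

$$\mathbb EO_{ij}\ge0.97. \tag{8}$$

**Step 3. Landing sites are rarely overloaded.** Fix $\mathcal S$ and a site $s=(t,\ell,v)$. Let $P$ be the matrix of window $t-1$, and put $\bar P(w):=\max_uP(u,w)$. Then

$$\sum_w\bar P(w)\le1+\sum_u\mathrm{TV}\big(P(u,\cdot),P(1,\cdot)\big)\le1.01.$$

Let $h(w,v)$ be the probability that a level-$\ell$ packet starting window $t$ at $w$ stops at $v$. Define

$$\nu(s):=\sum_w\bar P(w)h(w,v),\qquad m(s):=2^{\ell+1}+n\nu(s),\qquad M:=\sum_sm(s).$$

For each of the $2H^2$ pairs $(t,\ell)$, we have $\sum_v\nu(t,\ell,v)\le1.01$, and the expected number of sinks is $n2^{-\ell}$. Averaging over $\mathcal S$ gives

$$\mathbb EM\le2H^2(2n+1.01n)\le7H^2n. \tag{9}$$

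Keep $\mathcal S$ fixed, and condition also on the history up to the start of window $t-1$. Give each packet then present its own independent randomness. This drives its walk in window $t-1$ and, if it passes, the walks of its children in window $t$. Whether a particle lands at $s$ now depends only on the randomness of its packet. The probability is at most $\nu(s)$, because the packet must pass window $t-1$ and a child must then stop at $v$.

If particle $k$ lands at $s$, its packet in window $t-1$ has level $\ell+1$ and at most $2^{\ell+1}$ particles. The other packets are independent of this event. So, given that $k$ lands at $s$, the expected number of particles of its color landing there is at most $m(s)$.

Let $G_k(s)$ be the event that $k$ lands at $s$ and at most $10m(s)$ particles of its color do so. Markov's inequality gives

$$\Pr(G_k(s)\mid\mathcal S)\ge0.9\,q_k(s). \tag{10}$$

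**Step 4. A fractional matching between the colors.** For red $i$ and blue $j$, set

$$\omega_{ij}:=\sum_s\frac{\mathbf 1[G_i(s)]\,\mathbf 1[G_j(s)]}{10m(s)}.$$

A particle lands only once, and $G_k(s)$ holds for at most $10m(s)$ particles of each color. Hence all row and column sums of $\omega$ are at most one.

Independence of the colors, (10), and the Cauchy–Schwarz inequality give

$$\mathbb E[\omega_{ij}\mid\mathcal S]\ge0.081\sum_s\frac{q_i(s)q_j(s)}{m(s)}\ge0.081\,\frac{O_{ij}^2}M.$$

Applying Cauchy–Schwarz again, with (8) and (9), yields

$$\mathbb E\omega_{ij}\ge0.081\,\frac{(\mathbb EO_{ij})^2}{\mathbb EM}\ge\frac1{100H^2n}. \tag{11}$$

**Step 5. Decrease of the potential.** Replacing a set of values by their mean lowers the potential by exactly the sum of the squared changes. Let $V_k$ be the distance between $y_k$ and the value of particle $k$ just after its landing. Until then the value changes at most $2H+1\le3H$ times. Therefore

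$$\sum_kV_k^2\le3H(\Phi-\Phi').$$

If $\omega_{ij}>0$, particles $i$ and $j$ land at the same site and receive the same value. In that case $\|y_i-y_j\|\le V_i+V_j$. The row and column bounds give

$$\sum_{i,j}\omega_{ij}\|y_i-y_j\|^2\le2\sum_kV_k^2\le6H(\Phi-\Phi'). \tag{12}$$

Let $r:=\sum_{i\text{ red}}(y_i-\bar x)$. The corresponding blue sum is $-r$, so

$$\sum_{i\text{ red},\,j\text{ blue}}\|y_i-y_j\|^2=n\Phi+2\|r\|^2\ge n\Phi.$$

Taking expectations in (12) and using (11) gives $\Phi/(100H^2)\le6H\,\mathbb E(\Phi-\Phi')$. ∎

Initially $\Phi=2\sum_i\|x_i-\bar x\|^2$. By Lemma B.2, the prescribed number of epochs multiplies its expectation by at most $\theta/(2n)$. The error $\|\hat x-\bar x\|^2$ is one term of the final potential, which proves (3). Lemma B.1 gives the transfer bound. ∎

## C PROOF OF THEOREM 4.3

All nodes receive the same $g^k$, so they share the same iterates. COPY-MERGE also satisfies (3), so one argument covers both algorithms.

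Put $e^k:=g^k-\nabla f(x^k)$ and $S:=\sum_{k<K}\mathbb E\|g^k\|^2$. The latter is finite by induction on $k$. Smoothness gives

$$f(x^{k+1})\le f(x^k)-\frac1{4L}\Big(\|\nabla f(x^k)\|^2+\frac12\|g^k\|^2-\|e^k\|^2\Big).$$

Summing over $k$,

$$\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2+\frac S2\le4L\Delta+\sum_{k<K}\mathbb E\|e^k\|^2. \tag{13}$$

Let $g_i^k$ be the local minibatch gradients. Since $\mathbb E\|x^k-x^0\|^2\le KS/(4L^2)$,

$$\frac1n\sum_i\mathbb E\|g_i^k\|^2\le\frac{\sigma^2}B+2\zeta^2+\frac{KS}2.$$

The exact mean of the $g_i^k$ has variance at most $\sigma^2/(nB)$. Combining this with (3) and $\theta\le1/n$ gives

$$\mathbb E\|e^k\|^2\le\frac{4\sigma^2}{nB}+4\theta\zeta^2+\theta KS.$$

Because $\theta K^2\le1/2$, the left side of (13) absorbs the terms in $S$. Thus

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{4L\Delta}K+\frac{4\sigma^2}{nB}+4\theta\zeta^2\le\varepsilon^2.$$

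Each iteration takes $B$ sampling rounds and one averaging call. Theorems 4.1 and 4.2 now give (4). ∎

## D PROOF OF THEOREM 4.4

**Step 1. A random schedule.** Split the nodes into equal halves $A$ and $A'$, and put $q:=C\ln(nT)/\tau\le1$. Odd rounds average uniformly within $A$. Each even round up to $T$ is independently a *crossing* with probability $q$, and every later even round is a crossing.

A crossing averages pairs along a perfect matching between $A$ and $A'$. Any other even round averages pairs along a perfect matching within $A$. Nodes of $A'$ are isolated outside crossings. All these matrices are symmetric.

Two walks can be coupled so that both are in $A$ after a crossing with probability $1/2$. They then coalesce in the next round. Moreover, any window with two crossings has a positive matrix. So Assumption 3.1 holds if every window contains at least $\lceil\log_2(100n)\rceil+1$ crossings. For large $C$, a Chernoff bound and a union bound show that this has probability at least $0.99$.

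**Step 2. Few bits cross.** Give all nodes of $A$ the same uniformly random $z\in\{-1,1\}^d$, and give zero to the nodes of $A'$. Let $S$ be the supremum of the expected total number of bits over admissible inputs and schedules. We may assume that $S$ is finite.

Keep only the rounds at whose end the nodes of $A$ have sent at most $100S$ bits in total. For $v\in A'$, let $Y_v$ be the concatenation of the strings received by $v$ in those rounds.

In an even round, a node of $A$ sees weights $(1/2,1/2)$ whether or not the round is a crossing. The strings sent by $A$, and hence the decision to keep the round, are therefore independent of the crossing coin. Each such string reaches at most one node of $A'$. Thus

$$\sum_{v\in A'}\mathbb E|Y_v|\le100qS. \tag{14}$$

**Step 3. Many bits must cross.** Here $\bar x=z/2$ and $\sum_i\|x_i-\bar x\|^2=nd/4$. An output coordinate with the wrong sign contributes at least $1/4$ to the squared error. On an admissible schedule, the expected fraction of wrong signs among the $nd/2$ output coordinates in $A'$ is therefore at most $0.02$.

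By Step 1 and Markov's inequality, with probability at least $0.98$ the schedule is admissible and no round is discarded. In that event, $Y_v$, the schedule, and the coins determine the output of $v$, since the code is prefix-free. So these data predict the coordinates of $z$ with average error probability at most $0.04$.

The schedule and coins are independent of $z$. Apply Fano's inequality to each coordinate and use concavity of the binary entropy $h_2$. The entropies of the strings then satisfy

$$\sum_{v\in A'}\mathrm{Ent}(Y_v)\ge\frac{nd}2\big(1-h_2(0.04)\big)\ge\frac{3nd}8.$$

A binary string $Y$ has a self-delimiting encoding of length $2|Y|+1$, so $\mathrm{Ent}(Y)\le2\,\mathbb E|Y|+1$. Together with (14), this gives $200qS+n/2\ge3nd/8$. For $d\ge2$, it follows that $S\ge nd/(1600q)$, which proves the theorem. ∎

## E LIMITATIONS

**What is counted.** The theorems bound total traffic. They do not bound the load of the busiest node, and on a star the center must hear from every leaf. They also do not impose a budget of $k<d$ coordinates in each round. Assumption 3.1 allows two nodes to meet only once per window, so such a budget would force about $\tau d/k$ rounds. WALK-MERGE may send several vectors over one link in a round.

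**What is assumed.** A link must last long enough for an offer, a request, and a transfer. A directed link needs a return channel for the request bit. Nodes must store the copies that they receive. The hard schedule in Theorem 4.4 mixes over windows but has no spectral gap in a single round.

**Constants.** The constants and the logarithmic exponents have not been optimized. The results are complexity bounds, and we report no experiments.
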